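# Sequential Rent-to-Buy in Polylogarithmic Space without Probabilistic Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

In each round of the sequential rent-to-buy problem, an algorithm chooses how long to rent a resource at \$1 per unit time before buying it for \$$c$, and then learns how long the resource was needed. Krishnan, Long, and Vitter showed that when the use times are drawn independently from a fixed bounded distribution, $O(\sqrt T)$ space suffices to come within $O(\sqrt{\log T/T})$ of the optimal expected cost in round $T$.

We remove the distribution and reduce the space exponentially. On every sequence of use times fixed in advance, bounded or not, the expected total cost of our randomized algorithm exceeds that of the best cutoff in hindsight by $O(c\sqrt T)$. The algorithm stores $\mathrm{polylog}\,T$ numbers and performs $\mathrm{polylog}\,T$ operations per round. Its excess cost is optimal up to a constant factor, even among algorithms with unlimited space. In polylogarithmic space, general algorithms for expert advice give only about $T^{2/3}$.

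A variant competes with cutoffs that change over time. Both results extend to bounded one-sided Lipschitz gains on an interval, again for a fixed sequence with full feedback. The exponent of the logarithm is large, and we do not propose the algorithms for practical use.

## 1 Introduction

In a *single rent-to-buy decision*, a resource is needed for an unknown length of time. It can be rented for \$1 per unit time or bought for \$$c$. A strategy is a *cutoff*, the time after which we stop renting and buy. In the *sequential* problem this decision recurs, and each cutoff may depend on the use times of earlier rounds.

Krishnan, Long, and Vitter [KLV] studied the sequential problem as a model of spinning down an idle disk, blocking a thread that waits for a lock, and closing a virtual circuit. In these applications the algorithm is part of the system, so it must find good cutoffs while using little space and time. Storing all past use times is too expensive. Their algorithm keeps $O(\sqrt T)$ candidate cutoffs, and its guarantee assumes that the use times are independent and identically distributed. They close by pointing to more general sources.

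This leaves two questions: how much space is needed to learn at the optimal rate, and whether any model of the source is needed. The questions interact. With independent use times, an algorithm that is short of space can try cutoffs one after another, since every stretch of the input is representative. On an arbitrary sequence, the best cutoff may earn its whole advantage while the algorithm is looking elsewhere.

In this paper we show that polylogarithmic space and time suffice, with no model of the source. We assume only that the sequence does not depend on the algorithm's random choices. The *regret* of our algorithm $L$, that is, its expected total cost minus that of the best fixed cutoff, is $O(c\sqrt T)$.

### 1.1 Related Work

Karlin et al. [KMM] determined the competitive ratios of the single decision. Helmbold et al. [HLS] applied expert advice to disk spindown, keeping a weight for each cutoff in a grid. Han et al. [HZF] obtained regret $O(\sqrt T\log T)$ for bidding in first-price auctions, where the gains have the same one-sided continuity as ours. They compete with a richer class of policies, and use $O(T)$ space and $O(\sqrt T)$ time per round. We use their observation that one endpoint of an interval is never much worse than any of its points, and, in Section 5.1, their way of chaining such intervals.

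Srinivas et al. [SWX] began the study of expert advice in small space, and Peng and Zhang [PeZ] gave the first sublinear-space algorithm for arbitrary fixed sequences. With $n$ experts and space $S$, Peng and Rubinstein [PeR] achieve regret $\sqrt{nT/S}$ up to logarithmic factors, which matches a lower bound in [SWX]. Braverman et al. [BGW] obtain corresponding bounds on every interval of rounds. Peng and Rubinstein ask which structured problems allow better tradeoffs.

Applied to a grid of $n$ cutoffs, these results give regret about $T/n+\sqrt{nT/S}$, which is at best $T^{2/3}/S^{1/3}$. To reach regret $\sqrt T$ they need space about $\sqrt T$. We know of no earlier algorithm that reaches this regret on arbitrary sequences in less than polynomial space.

Several of our tools are borrowed. The doubling argument in Lemma 7 is adapted from [PeR], and is combined there with leave-one-out sampling as in [GaW]. Our estimators are a form of multilevel Monte Carlo [Gil]. Dyadic windows are used as in [DGS]. Multiscale rules for combining two experts appear in [KaP, DaM], and exploration that moves slowly through a tree of intervals appears in [KoL].

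Section 2 states the results. Section 3 presents algorithm Core, which is analyzed in Section 4. Section 5 derives the main theorems from it, and Section 6 gives applications.

## 2 Definitions and Main Analytical Results

In round $t$ the algorithm chooses a cutoff $b_t$ and then sees the use time $x_t\ge0$. It pays $\mathrm{cost}_c(x_t,b_t)$, where

$$\mathrm{cost}_c(x,b)=\begin{cases}x&\text{if }x\le b,\\ b+c&\text{otherwise.}\end{cases}$$

Space is the number of stored numbers. Time is the number of arithmetic operations, elementary function evaluations, and random draws. Stored numbers are indices, counters, running sums, thresholds, and weights; none is used to pack data. Expectations are over the algorithm's random choices, and the algorithms need not know $T$.

**Theorem 1** *There is a randomized algorithm $L$ that, for every $c>0$ and every sequence of use times fixed in advance,*

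- *uses $\mathrm{polylog}\,t$ space and time in round $t$, in the worst case, and*
- *satisfies, for every $T$,*
$$\mathbf E\sum_{t\le T}\mathrm{cost}_c(x_t,b_t)\le\min_{b\ge0}\sum_{t\le T}\mathrm{cost}_c(x_t,b)+O(c\sqrt T).$$

The regret cannot be improved. Let the use times be independent and uniform on $\{c/2,3c\}$. Every cutoff then has expected cost at least $c$. The cutoff $0$ always costs $c$, and the cutoff $c/2$ costs $c\pm c/2$ with a fair random sign. The better of these two in hindsight has expected total cost $cT-\Omega(c\sqrt T)$.

**Theorem 2** *There is a randomized algorithm $L'$, also using $\mathrm{polylog}\,t$ space and time in round $t$, with the following property. On every sequence of use times fixed in advance, and for all $T$ and $k$, its expected cost in the first $T$ rounds exceeds that of any sequence of cutoffs made of $k$ constant stretches by at most $c\sqrt{kT}\,\mathrm{polylog}\,T$.*

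Both theorems rest on the fact that postponing the cutoff by $\delta$ increases the cost by at most $\delta$. Call $g:[0,1]\to[0,1]$ *one-sided Lipschitz* if

$$g(b')\ge g(b)-(b'-b)\qquad\text{whenever }b\le b'.\tag{1}$$

In the general problem, the algorithm chooses $b_t\in[0,1]$ and gains $g_t(b_t)$. It may then evaluate $g_t$ anywhere, at unit cost, until the next round begins.

**Theorem 3** *For one-sided Lipschitz gains fixed in advance, there is a randomized algorithm with regret $O(\sqrt T)$ against the best fixed point. There is another with regret $\sqrt{kT}\,\mathrm{polylog}\,T$ against every sequence of points made of $k$ constant stretches. Both use $\mathrm{polylog}\,t$ space and time in round $t$.*

Roughly speaking, choosing between two good points at distance $w$ for $n$ rounds costs $\sqrt{wn}$. An interval of width $w$ can therefore be examined in a fraction $w$ of the available time, and there is just enough time to examine all such intervals in turn. A direct recursion on intervals, however, loses a logarithmic factor at every level, and these factors multiply.

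We avoid this by giving each interval two benchmarks. A *quick* benchmark keeps up only with a random sample of subintervals. An *accurate* benchmark keeps up with every point, but is costlier to estimate. A search looks for points that beat the quick benchmark. It makes about one recursive call per child and loses only a factor $1+1/\log T$ per level. Since few subintervals can beat the sample, the search needs few accurate benchmarks. This saving pays for all the logarithmic factors.

## 3 The Main Idea: Algorithm Core

Until Section 5, $T$ is a known, sufficiently large power of two, and $\Lambda=\log_2T$. Let $\Gamma$ be the least power of two that is at least $\Lambda^C$, and put

$$B=\Gamma^{44},\qquad P=\Gamma^{12}.$$

The notation $\tilde O(\cdot)$ hides a factor $O(\Lambda^{C_0})$, where the absolute constant $C_0$ does not depend on $C$. We take $C=4C_0+1$, so that $\tilde O(1)\le\Gamma^{1/4}$. No hidden factor is accumulated through an induction. We assume $B^6\le T$.

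### 3.1 Nodes, Windows, and Benchmarks

A *node* of level $j\ge1$ is an interval $v=[(i-1)B^{-j},iB^{-j}]\subseteq[0,1]$, of width $w_v=B^{-j}$. It has $B$ children. Its $B^4$ descendants four levels below are its *cells*. Its *height* is the least integer $H\ge0$ with $w_vT\le B^H$; thus $H\le\Lambda$.

A *window* is a dyadic interval of rounds. Every interval of rounds is a disjoint union of at most $2\Lambda$ windows. For an interval $I$ of rounds, put

$$\sigma_v(I)=\sqrt{w_v|I|},\qquad G_b(I)=\sum_{t\in I}g_t(b),$$

and let $\rho_v(I)$ be the gain on $I$ of the right endpoint of $v$. We call $I$ *short* for $v$ if $\sigma_v(I)\le1$, and *long* otherwise. A long window has more than $B$ rounds. By (1),

$$G_b(I)\le\rho_v(I)+\sigma_v(I)^2\qquad(b\in v).\tag{2}$$

Each node has two *benchmarks*, the quick one $Q_v$ and the accurate one $A_v$. Each benchmark has a *fee* $\pi$ and a *cap* $a$:

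$$\pi=a=\Gamma\ \text{ for }Q_v,\qquad \pi=\Gamma^{14},\ a=\Gamma^{21}\ \text{ for }A_v.$$

A benchmark $F$ at $v$ is a function of the form

$$F(I)=\rho_v(I)-\pi w_v|I|+\sum_{J\subseteq I}r_F(J),\qquad 0\le r_F(J)\le a\sigma_v(J),\tag{3}$$

where $J$ ranges over long windows. The numbers $r_F(J)$ are defined in Section 3.3. A boundary between rounds is straddled by at most one window of each length. So if $I$ is cut into intervals $I_1,\dots,I_n$, then

$$0\le F(I)-\sum_iF(I_i)\le4na\,\sigma_v(I).\tag{4}$$

At the start, independently for each level of positive height, we draw $40\Lambda^2B/\Gamma^3$ child positions and $40\Lambda^2B^2$ cell positions, uniformly with replacement. These determine the *sampled* children and cells of every node of that level. Except in Section 4.3, the samples are regarded as fixed.

### 3.2 Monitors

The procedure $\mathrm{Value}(F,J)$ below runs during the window $J$. It produces a number $R(J)\in[0,a\sigma_v(J)]$, whose mean will be $r_F(J)$.

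A *monitor* of $F$ at *rate* $p$ runs during some interval of rounds. For every long window $J$ in that interval, it independently calls $\mathrm{Value}(F,J)$ with probability $p$. Its estimate for a subinterval $I$ is

$$\hat F(I)=\rho_v(I)-\pi w_v|I|+\frac1p\sum R(J),$$

where the sum is over the called windows $J\subseteq I$ with $|J|\le p|I|$. On short intervals the estimate is exact. Its *tolerance* is $40\Lambda a\sigma_v(I)/\sqrt p$.

We analyze an *idealized* algorithm, in which an estimate that misses $F(I)$ by more than its tolerance is replaced by $F(I)$. Section 4.3 shows that the real algorithm agrees with the idealized one with high probability.

### 3.3 Computing the Benchmarks

There are three procedures. Each runs online during its window, and every call has its own random choices and its own monitors. The rates are given in Table 1.

The *companions* of $Q_v$ are the benchmarks $Q_u$ of the sampled children and $A_z$ of the sampled cells. The only companion of $A_v$ is $Q_v$.

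**Value$(F,J)$**, for a benchmark $F$ at $v$. On a short window $I$, put $V(I)=\rho_v(I)-\pi w_v|I|$. If $J$ is long, do the following.

1. Call $\mathrm{Value}(F,\cdot)$ on each half of $J$. This defines $V$ on all smaller windows. Let $V_0$ be the sum of $V$ over the two halves.
2. Monitor every companion $F'$ throughout $J$. The numbers $\hat F'(J)$ and $\rho_v(J)$ are *candidates*.
3. If $F=A_v$, cut $J$ into equal windows $J_1,\dots,J_P$ and call $\mathrm{Search}(v,J_k)$ for each $k$. If the $k$th call returns the cell $z$, monitor $A_z$ for the rest of $J$ and add the candidate
$$\sum_{l\le k}V(J_l)+\sum_{l>k}\hat A_z(J_l).$$
4. Let $R(J)$ be the largest candidate minus $\pi\sigma_v(J)+V_0$, clipped to $[0,a\sigma_v(J)]$. Put $V(J)=V_0+R(J)$.

**Search$(v,W)$** returns a set of cells of $v$, which is empty if $W$ is short. If $W$ is long, do the following.

1. Monitor $Q_v$. For every child $u$, monitor $Q_u$ and call $\mathrm{Collect}(u,W,1)$.
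2. Return the parent of every cell that receives positive credit in one of these calls.
3. Also return all cells of $v$ inside each child $u$ with $\hat Q_u(W)-\hat Q_v(W)\ge\Gamma^2\sigma_v(W)$.

**Collect$(v,W,\beta)$**, where $\beta\in\{1,1/\Gamma\}$, gives each cell $z$ of $v$ a *credit* $C_z\ge0$. All credits are zero if $W$ is short. If $W$ is long, put $s=\sqrt B\,\sigma_v(W)$, cut $W$ into equal windows $W_1,\dots,W_B$, and write $W_{>k}$ for the part of $W$ after $W_k$.

1. Call $\mathrm{Collect}(v,W_k,1/\Gamma)$ for every $k$, obtaining credits $C_{z,k}$.
2. With probability $\beta$, choose one $k$ uniformly in advance and call $\mathrm{Search}(v,W_k)$.
3. Say that $z$ is *offered at $k$* if $C_{z,k}>0$ or if step 2 returns $z$ on $W_k$. Monitor $Q_v$ throughout $W$, and monitor $A_z$ from the first offer of $z$.
4. Let $C_z$ be the maximum of $0$ and, over all $k$ at which $z$ is offered,
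$$C_{z,k}+\hat A_z(W_{>k})-\hat Q_v(W_{>k})-\Gamma^2s.$$

| Call at $v$ | Monitored | Rate | Number of monitors | Tolerance $/\,\sigma_v(I)$ |
|---|---|---|---|---|
| Value of $Q_v$ | $Q_u$ | $\Gamma^2/B$ | $\tilde O(B/\Gamma^3)$ | $\tilde O(1)$ |
| Value of $Q_v$ | $A_z$ | $1/(\Gamma B^2)$ | $\tilde O(B^2)$ | $\tilde O(1)$ |
| Value of $A_v$; Search | $Q_v$ | $1/\Gamma$ | $1$ | $\tilde O(\Gamma^{3/2})$ |
| Value of $A_v$ | $A_z$ | $1/(\Gamma^{16}B^3)$ | $\le2\Gamma^{15}B^3$ | $\tilde O(\Gamma^7)$ |
| Search | $Q_u$ | $1/(\Gamma B)$ | $B$ | $\tilde O(\Gamma^{3/2})$ |
| Collect | $Q_v$ | $1/(\Gamma B)$ | $1$ | $\tilde O(\Gamma^{3/2}\sqrt B)$ |
| Collect | $A_z$ | $1/(\Gamma B)^4$ | $\le3\Gamma^3B^3$ | $\tilde O(\Gamma\sqrt B)$ |

Table 1: The monitors. Here $u$ is a child and $z$ is a cell, so $\sigma_u=\sigma_v/\sqrt B$ and $\sigma_z=\sigma_v/B^2$. The two counts marked $\le$ hold with high probability, by Lemma 6.

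We define $r_F(J)=\mathbf E\,R(J)$ in the idealized algorithm, so that $F(J)=\mathbf E\,V(J)$. The definition proceeds by induction on height. At height zero all windows are short. At any other node we define $Q_v$, then Search, then Collect and $A_v$.

### 3.4 Choosing the Points

We now turn a benchmark into a strategy that earns it. Fix a call $\mathrm{Value}(F,J)$ at $v$. Put $\epsilon=\Gamma^{1/4}$ if $F=Q_v$ and $\epsilon=\Gamma^{29/4}$ if $F=A_v$, and let $\kappa=5\epsilon$. By Table 1, each monitor of this call has tolerance at most $\epsilon\sigma_v(I)$, and its benchmark $F'$ has $r_{F'}(I)\le\epsilon\sigma_v(I)$.

A *label* is either the right endpoint of $v$, whose estimate is $\rho_v$, or a monitor belonging to the call or to its recursive calls on smaller windows. A *plan* assigns to each round, before that round, a label that is then active.

The *score* $S(I)$ of a plan on a window $I$ is defined recursively. If the plan uses one label throughout $I$, then $S(I)$ is that label's estimate on $I$. Otherwise $S(I)$ is the sum of the scores on the two halves, less $\kappa\sigma_v(I)$ if $I$ is long. This charge will pay for restarting strategies.

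Let $e(I)$ be $S(I)$ minus the scores on the halves. For every plan,

$$-2\le S(\{t\})-\rho_v(\{t\})\le w_v,\qquad |e(I)|\le\kappa\sigma_v(I),\qquad e(I)=0\text{ if $I$ is short}.\tag{5}$$

**Mixing two plans** on a long window $I$. For plan $i$, let $f_i(t)$ be $S_i(\{t\})$ plus the sum of $e_i(I')$ over the long windows $I'\subseteq I$ that end at $t$. Thus $\sum_{t\in I}f_i(t)=S_i(I)$.

Let $\tau$ range over the lengths of long windows in $I$, and put $\sigma_\tau=\sqrt{w_v\tau}$. Choose each $\tau<|I|$ with probability $\sigma_\tau/(4\sigma_v(I))$, and choose $\tau=|I|$ with the remaining probability, which exceeds $1/4$. Put $\zeta=32\Lambda\kappa\sigma_\tau$, and draw $\Theta$ uniformly from $(0,\zeta)$.

Keep a counter $Y$, initially $0$. In round $t$, copy plan 1 if $Y>\Theta$, and plan 2 otherwise. After the round, add $X_t=f_1(t)-f_2(t)$ to $Y$ and clip $Y$ to $[0,\zeta]$.

**The final plan** on a short window uses the endpoint. On a long window $I\subseteq J$, it is obtained by mixing the following plans along a balanced binary tree, with independent random choices:

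- the endpoint throughout $I$;
- for each companion, its monitor throughout $I$;
- the final plans of the two halves, in succession;
- if $F=A_v$, one plan for each $k\le P$ and each cell $z$. It uses the final plans of the first $k$ of the $P$ parts of $I$. It then uses the monitor of $A_z$ if the $k$th search returned $z$, and the endpoint if not.

**Play$(F,J)$** chooses the right endpoint of $v$ if $J$ is short. Otherwise it runs $\mathrm{Value}(F,J)$ and computes the final plan on $J$. When the label is the endpoint, it chooses the endpoint. During each maximal run of rounds labeled by one monitor of a benchmark $F'$, it obeys a fresh copy of $\mathrm{Follow}(F')$.

**Follow$(F)$** may be started in any round. It cuts the remaining rounds into intervals of lengths $1,2,4,\dots$, cuts each of these into at most $2\Lambda$ windows, and calls $\mathrm{Play}(F,\cdot)$ on each window in turn.

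**Algorithm Core$(v)$** is $\mathrm{Play}(A_v,\{1,\dots,T\})$, subject to the resource limits of Section 4.3.

## 4 Goodness of Algorithm Core

**Theorem 4** *Let $v$ have level 1. Algorithm Core$(v)$ chooses points of $v$ and uses $\mathrm{polylog}\,T$ space and time per round. For every partition of the rounds into windows $I_1,\dots,I_n$, and all $b_1,\dots,b_n\in v$, its expected gain is at least*
$$\sum_i\left(G_{b_i}(I_i)-\sqrt{|I_i|}\right)-1.$$

Section 4.1 shows that $A_v$ is large, and Section 4.2 shows that Play earns it. Both concern the idealized algorithm, and hold for every input and every choice of samples. Section 4.3 bounds the resources and completes the proof.

### 4.1 Guarantees about the Benchmarks

**Lemma 1** *An estimate needs replacing with probability at most $T^{-10}$.*

*Proof:* Put $h=a\sigma_v(I)/\sqrt p$. The windows of length $\tau$ contribute at most $(|I|/\tau)a\sqrt{w_v\tau}$ to (3). Omitting those with $\tau>p|I|$ therefore causes a bias of at most $4h$. The remaining terms of the estimate are independent and lie in $[0,h]$. Each length contributes at most $h^2$ to the variance. By Bernstein's inequality, a deviation of $30\Lambda h$ has probability at most $2\exp(-900\Lambda/22)\le T^{-10}$. □

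**Lemma 2** *Let $F$ be a benchmark at $v$, and let $F'$ be $\rho_v$ or a companion of $F$. In every call of Value for $F$, and on each of its windows, $V(I)\ge F'(I)-2\pi\sigma_v(I)$.*

*Proof:* For short $I$ this follows from (2). For long $I$, put $\sigma=\sigma_v(I)$. Step 4 gives
$$V(I)\ge\min\{\hat F'(I)-\pi\sigma,\ V_0+a\sigma\}.$$
The first term is at least $F'(I)-(\pi+\epsilon)\sigma$. By induction, the second is at least $F'(I)-(\epsilon+2\sqrt2\,\pi-a)\sigma$. Both suffice, since $a\ge\pi\ge10\epsilon$. □

Taking expectations and using (4), we get for every interval $I$

$$F(I)\ge F'(I)-\tilde O(\pi)\,\sigma_v(I).\tag{6}$$

The next lemma is the center of the argument. Put
$$m_H=5(H+1)\Gamma^2,\qquad\lambda_H=(1+1/\Lambda)^H\,\Gamma^{26}.$$
These grow so slowly that $m_H+3\Gamma^2\le\Gamma^3$ and $\lambda_H\le3\Gamma^{26}$ at every height.

**Lemma 3** *Fix a point $b$ and a nested sequence of nodes containing it, one at each level. Let $v$ be one of them, of height $H$, and let $z$ be its cell in the sequence. Put $D(I)=G_b(I)-Q_v(I)$. For every window $W$, with $\sigma=\sigma_v(W)$ and $s=\sqrt B\sigma$, the following hold.*

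*(a) Search$(v,W)$ fails to return $z$ with probability at most*
$$\exp\left(-\frac{D(W)-m_H\sigma}{\lambda_H\sigma}\right).$$

*(b) In Collect$(v,W,\beta)$, for every $y\ge0$,*
$$\mathbf{Pr}(C_z\le y)\le\exp\left(-\beta\,\frac{D(W)-y-(m_H+3\Gamma^2)s}{\lambda_{H+1}s}\right).$$

*(c) $A_v(W)\ge G_b(W)-\Gamma^{21}\sigma$.*

*Proof:* If $W$ is short, (2) gives (c). It also gives $D(W)\le(1+\Gamma)\sigma$, which makes (a) and (b) trivial. So let $W$ be long. We use induction on $H$, and then on $|W|$.

*Part (a).* Let $u$ be the child of $v$ in the sequence. If $Q_u(W)-Q_v(W)\ge2\Gamma^2\sigma$, then step 3 of Search returns $z$. Otherwise
$$G_b(W)-Q_u(W)\ge D(W)-2\Gamma^2\sigma.$$
Apply (b) to $u$ with $\beta=1$ and $y=0$. Since $\sqrt B\,\sigma_u(W)=\sigma$ and $m_{H-1}+5\Gamma^2=m_H$, step 2 returns $z$ with the required probability.

*Part (b).* The idea is that the search detects an advantage that is spread out, while the recursive calls detect one that is concentrated. Put
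$$\theta=\frac{\beta}{\lambda_{H+1}s},\qquad\nu=\frac{(m_H+3\Gamma^2)s}{\sqrt B},\qquad D_k=D(W_k).$$
By (c) for $z$, (4), and Table 1, we have $\hat A_z(W_{>k})-\hat Q_v(W_{>k})\ge D(W_{>k})-\Gamma^2s$. Thus an offer of $z$ at $k$ gives
$$C_z\ge C_{z,k}+D(W_{>k})-2\Gamma^2s.$$
Let $n\le B$ be the first index with $D(W_{>n})\le y+2\Gamma^2s$, and put $y'=y+2\Gamma^2s-D(W_{>n})\ge0$. If $C_z\le y$, then $z$ is offered at no $k<n$, and $C_{z,n}\le y'$.

In a recursive call, the coefficient corresponding to $\theta$ is $\sqrt B/(\Gamma\lambda_{H+1}s)\ge2\theta$. Induction therefore gives
$$\mathbf{Pr}(C_{z,n}\le y')\le e^{-\theta(D_n-y'-\nu)},$$
which is trivial when the exponent is positive. For each $k<n$ with $D_k\ge2\nu$, it also gives
$$\mathbf{Pr}(C_{z,k}=0)\le e^{-2\theta(D_k-\nu)}\le e^{-\theta D_k}.$$

Let $K$ be the set of the remaining $k<n$. For $k\in K$, since $\sigma_v(W_k)=s/B$, part (a) says that a search on $W_k$ returns $z$ with probability at least $1-e^{-\xi_k}$, where
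$$\xi_k=\frac{(D_k-m_Hs/B)^+}{\lambda_Hs/B}\le\frac{2\Gamma^3\sqrt B}{\Gamma^{26}}\le\frac1\Lambda.$$
Hence $1-e^{-\xi_k}\ge\xi_k/(1+1/\Lambda)$. The probability that step 2 offers $z$ at no $k\in K$ is at most
$$1-\frac\beta B\sum_{k\in K}\frac{\xi_k}{1+1/\Lambda}\le\exp\left(-\theta\Big(\sum_{k\in K}D_k-m_Hs\Big)\right).$$

These events concern independent calls, so their bounds multiply. By (4), $\sum_{k\le n}D_k+D(W_{>n})\ge D(W)$. We obtain
$$\mathbf{Pr}(C_z\le y)\le\exp\big(-\theta(D(W)-y-2\Gamma^2s-m_Hs-\nu)\big),$$
and $\nu\le\Gamma^2s$ finishes this part.

*Part (c).* Consider a long window $J$ in the call $\mathrm{Value}(A_v,W)$. Its parts $J_l$ have $\sigma_v(J_l)=\sigma'=\sigma_v(J)/\Gamma^6$. Let $k$ be the first index whose search returns $z$, or $k=P$ if there is none. We claim that, except with probability $e^{-10\Lambda}$,

$$\sum_{l<k}\big(D(J_l)-m_H\sigma'\big)\le10\Lambda\lambda_H\sigma'.\tag{7}$$

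Indeed, the partial sums on the left are deterministic. For (7) to fail, every search up to the first index at which the partial sum exceeds the right side must miss $z$. Multiplying the bounds in (a) proves the claim.

Suppose that (7) holds for all long $J\subseteq W$. We show by induction on $|J|$ that $G_b(J)-V(J)\le\frac12\Gamma^{21}\sigma_v(J)$. Short windows are covered by (2). If $R(J)$ equals its upper limit $\Gamma^{21}\sigma_v(J)$, the claim follows from the claims for the two halves.

Otherwise $V(J)$ is at least every candidate less $\pi\sigma_v(J)$. It is also at least $\sum_lV(J_l)$. Whether or not $z$ is returned, therefore,
$$V(J)\ge\sum_{l\le k}V(J_l)+\sum_{l>k}\hat A_z(J_l)-\Gamma^{14}\sigma_v(J).$$
We bound the shortfall from $G_b$ on each part.

- By Lemma 2 and (7), the parts $l<k$ fall short by a total of at most $P(\Gamma^3+2\Gamma^{14})\sigma'+30\Lambda\Gamma^{26}\sigma'=\tilde O(\Gamma^{20})\sigma_v(J)$.
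- By induction, part $k$ falls short by at most $\Gamma^{15}\sigma_v(J)$.
- By (c) for $z$, the parts $l>k$ fall short by a total of at most $2P\epsilon\sigma'\le\Gamma^{14}\sigma_v(J)$.

With the fee, the total is less than $\frac12\Gamma^{21}\sigma_v(J)$.

Finally, (7) fails somewhere with probability at most $2T^{-9}$, and $G_b(W)-V(W)\le2T$ always. Taking expectations proves (c). □

### 4.2 Earning the Benchmarks

**Lemma 4** *Let $F$ be a benchmark at $v$, with cap $a$.*

*(a) The expected gain of Play$(F,J)$ is at least $F(J)$.*

*(b) The expected gain of Follow$(F)$ on any fixed interval $I$ beginning with its first round is at least $F(I)-\tilde O(a)\sigma_v(I)$. It is at least $F(I)$ if $I$ is short.*

To prove this we first analyze mixing. Frequent changes of label are expensive. But they occur only when the two plans fluctuate against each other, and a counter with a small range profits from such fluctuation. The distribution of $\zeta$ makes this profit cover the expense.

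**Lemma 5** *Fix two plans on a long window $I$. Put $\sigma=\sigma_v(I)$, $\rho=\rho_v(I)$, and $\eta=3/(16\kappa\sigma)$. For $i=1,2$, the score of the mixed plan satisfies*
$$\mathbf E\,[\rho-S(I)]\le(1+\eta)\big(\rho-S_i(I)\big)+O(\Lambda^2\kappa\sigma).$$

*Proof:* We take $i=1$. The proof works for any initial value of $Y$, so replacing $Y$ by $\zeta-Y$ gives the other case.

Let $i_t$ be the plan copied in round $t$. Let $U$ be the total amount added to $Y$ by clipping at $0$. In a round where $Y$ does not cross $\Theta$, the quantity $f_{i_t}(t)-f_1(t)$ equals the increase of $(\Theta-Y)^++U$. In a crossing round it is at least that increase minus $|X_t|$. Hence
$$\sum_tf_{i_t}(t)\ge S_1(I)+U-\zeta-\sum_{t\text{ crossing}}|X_t|.$$

Let $N_\tau$ count the windows of length $\tau$ that contain a crossing round. By (5), $|X_t|$ is at most $3$ plus the sum of $2\kappa\sigma_v(I')$ over the long windows $I'\subseteq I$ ending at $t$. On a window with no crossing round, the mixed plan has the same value of $e$ as the plan it copies. On any other long window $I'$, its value of $e$ is within $2\kappa\sigma_v(I')$ of that of either plan. Therefore

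$$S(I)\ge S_1(I)+U-\zeta-3N_1-4\kappa\sum_\tau\sigma_\tau N_\tau.\tag{8}$$

Here and below, sums over $\tau$ are over long lengths.

Define the *drop* of a window as the maximum of $-\sum X_t$ over its subintervals, including the empty one. Let $\Omega_\tau$ be the total drop of the windows of length $\tau$. During any window, $U$ increases by at least the drop minus $\zeta$. So $U\ge\Omega_\tau-\zeta\sigma^2/\sigma_\tau^2$ for every $\tau$. Use this for the chosen $\tau$, whose probability lies between $\sigma_\tau/(4\sigma)$ and $\sigma_\tau/\sigma$:

$$\mathbf E\,U\ge\frac1{4\sigma}\sum_\tau\sigma_\tau\Omega_\tau-32\Lambda^2\kappa\sigma.\tag{9}$$

Within a window, $Y$ never falls by more than the drop. Its range there is thus at most its net increase plus twice the drop. The net increases over the windows of one length sum to at most $\zeta$. As $\Theta$ is uniform, $\mathbf E[N_\tau\mid\zeta]\le1+2\Omega_\tau/\zeta$, and the same holds for length 1. Also $\mathbf E[1/\zeta]\le1/(32\kappa\sigma)$. It follows that
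$$4\kappa\sum_\tau\sigma_\tau\mathbf EN_\tau\le14\kappa\sigma+\frac1{4\sigma}\sum_\tau\sigma_\tau\Omega_\tau,\qquad3\,\mathbf EN_1\le3+\eta\,\Omega_1.$$
The sum over $\tau$ cancels against (9).

It remains to bound $\Omega_1=\sum_t(f_2(t)-f_1(t))^+$. The sum of $\sigma_v(I')$ over all long $I'\subseteq I$ is at most $3\sigma^2$. By (5),
$$\Omega_1\le\sum_t\big(\rho_v(\{t\})+w_v-S_1(\{t\})\big)+6\kappa\sigma^2\le\rho-S_1(I)+10\kappa\sigma^2.$$
Substituting these bounds and $\zeta\le32\Lambda\kappa\sigma$ into (8) proves the lemma. □

*Proof of Lemma 4:* We use induction on height, taking $Q_v$ before $A_v$, and prove the lemma for all inputs at once. Part (a) is immediate for short $J$, so let $J$ be long.

First condition on all random choices in $\mathrm{Value}(F,J)$. On a long window $I$, at most $B^5$ plans are mixed, so the binary tree has depth at most $\Lambda$. We have $\eta\le1/\Lambda$. Since the endpoint is one of the plans, the best plan has $\rho-S_i(I)\le0$. Applying Lemma 5 along its path in the tree shows that, given the plans being mixed, the final plan's expected score falls short of the best by at most $O(\Lambda^3\kappa)\sigma_v(I)\le\pi\sigma_v(I)/10$.

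We claim that the final plan on $I$ satisfies $\mathbf E\,S(I)\ge V(I)$, and that

$$\mathbf E\,S(I)\ge V(I)+\tfrac\pi2\sigma_v(I)\qquad\text{if }\sigma_v(I)\ge1.\tag{10}$$

On a short window, $S(I)-V(I)=\pi\sigma_v(I)^2$, which gives both claims. On a long window, $V(I)$ either equals $V_0$ or is at most some candidate less $\pi\sigma_v(I)$.

*Case 1.* $V(I)=V_0$. Both halves have $\sigma_v\ge1$, because $w_v|I|$ is a power of two. Their final plans in succession have expected score at least $V_0+(\pi/\sqrt2-\kappa)\sigma_v(I)$. Since $\kappa\le\pi/10$, (10) follows.

*Case 2.* $V(I)$ is at most a candidate less $\pi\sigma_v(I)$. A candidate from step 2 is the score of one of the plans being mixed. For a candidate from step 3, apply (5) to the windows longer than $|I|/P$, and induction to the parts. The corresponding plan has expected score at least the candidate less $3\sqrt P\kappa\sigma_v(I)\le\pi\sigma_v(I)/10$. Again (10) follows.

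Next condition on the final plan for $J$, and compare its score with the gain. Call a window *split* if the plan uses more than one label on it. The score is the sum of the estimates on the maximal unsplit windows, less $\kappa\sigma_v(I)$ for each long split window $I$. Each run is a union of maximal unsplit windows, so by (4) its benchmark is at least the sum of theirs. There are two losses.

- A long maximal unsplit window $I$ has estimation error at most $\epsilon\sigma_v(I)$. Unless $I=J$, charge it to its parent. A split window receives at most two such charges.
- By induction and Table 1, Follow loses at most $\epsilon\sigma_v(I)$ in expectation on a long run $I$, and nothing on a short run. Unless $I=J$, charge it to a window that meets $I$ and has length in $(|I|,2|I|]$. That window is long and split, and receives at most three such charges.

Since $\kappa=5\epsilon$, the expected gain is at least $S(J)-2\epsilon\sigma_v(J)$. With (10) and $\mathbf E\,V(J)=F(J)$, this proves (a).

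For (b), Follow enters $O(\Lambda^2)$ windows during $I$, each of length at most $|I|$. If $I$ is short, it chooses the endpoint throughout. Otherwise, apply (a) to the completed windows. For the last window $J$, apply (a) to the input in which $g_t$ is replaced by $0$ after $I$. This changes neither the behavior during $I$ nor $F(J\cap I)$. By (4), and by (6) with $F'=\rho_v$, the expected gain on $J\cap I$ is at least $F(J\cap I)-\tilde O(\pi)\sigma_v(I)$. Summing and using (4) proves (b). □

### 4.3 Space and Computation Time

**Lemma 6** *With probability at least $1-T^{-7}$ over the samples, every idealized call of Collect gives positive credit to at most $B^2$ cells, and every idealized call of Search returns at most $2\Gamma^3B^3$ cells.*

The counts in Table 1 follow at once. To prove the lemma we need a bound on how many sequences can outperform a random sample.

Let $f_1,\dots,f_N$ be real sequences on a window $W$, with $\sum_t\max_i|f_i(t)|\le5T$. Write $f_i(I)=\sum_{t\in I}f_i(t)$. For a multiset $Z$ of indices, let $\Phi_Z(I)$ be the largest total obtained by cutting $I$ into at most $2\Lambda$ intervals and using one member of $Z$ on each. Say that $i$ *beats* $Z$ if $f_i(I)\ge\Phi_Z(I)+1$ on some nonempty suffix $I$ of $W$.

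**Lemma 7** *Let $h$ divide $N$. If $Z$ consists of $40\Lambda^2N/h$ independent uniform indices, then with probability at least $1-T^{-10}$, at most $h$ indices beat $Z$.*

*Proof:* Put $n=2\Lambda$. We first show that in any multiset, at most $n$ members beat the rest. Suppose that members $0,\dots,n$ do so, on suffixes $I_0\supseteq\dots\supseteq I_n$. Put $E_i=I_i\setminus I_{i+1}$ for $i<n$ and $E_n=I_n$, and let $\Psi_i=\sum_{j\ge i}f_j(E_j)$. We claim that
$$\Psi_i-f_l(I_i)\ge2^{n-i}\qquad\text{for all }l<i.$$
For $i=n$, this holds because member $n$ beats the rest. For $i<n$, member $i$ beats the rest, so $f_i(I_i)\ge f_l(E_i)+\Psi_{i+1}$. By downward induction,
$$f_i(E_i)-f_l(E_i)\ge\Psi_{i+1}-f_i(I_{i+1})\ge2^{n-i-1}.$$
Adding $\Psi_{i+1}-f_l(I_{i+1})\ge2^{n-i-1}$ proves the claim. At $i=1$ it gives $10T\ge T^2/2$, a contradiction.

By symmetry, the last of $r+1$ random indices beats the first $r$ with probability at most $n/(r+1)$. For $r=4\Lambda N/h$, the expected number of indices that beat a sample of size $r$ is thus at most $h/2$. With probability at least $1/2$, that number is at most $h$. Now $Z$ is the union of $10\Lambda$ independent samples of this size, and an index that beats $Z$ beats each of them. □

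*Proof of Lemma 6:* Fix a node $v$ and a long window $W$. Call a child $u$ or a cell $z$ *outstanding* if $Q_u(I)$, or respectively $A_z(I)$, is at least $Q_v(I)+\frac12\Gamma^2\sigma_v(W)$ on some suffix $I$ of $W$.

Turn each of these benchmarks $F'$ into a sequence $f$ by assigning each term $r_{F'}(J)$, for $J\subseteq W$, to the last round of $J$. Since $\pi w\le aw\le1$ for every benchmark, these sequences satisfy the bound required in Lemma 7. They do not depend on the samples at the level of $v$. As in (4), on every interval $I\subseteq W$,
$$F'(I)\le f(I)\le F'(I)+\sigma_v(W).$$
If $Z$ is the sample of children or the sample of cells, (6) and (4) therefore give
$$\Phi_Z(I)\le Q_v(I)+\tilde O(\Gamma)\sigma_v(W).$$
So every outstanding child or cell beats its sample. There are at most $4T^2$ pairs $(v,W)$. By Lemma 7, with probability at least $1-T^{-7}$, each pair has at most $\Gamma^3$ outstanding children and $B^2$ outstanding cells.

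In Collect, $C_z>0$ implies that some suffix $I$ of $W$ satisfies
$$A_z(I)-Q_v(I)\ge C_z+\tfrac12\Gamma^2s.$$
To see this by induction, take the maximizing $k$. Take the suffix of $W_k$ that witnesses $C_{z,k}$, or the empty suffix if $C_{z,k}=0$, and append $W_{>k}$. The estimation errors and the error in (4) total $\tilde O(\Gamma^{3/2})s$, while step 4 subtracts $\Gamma^2s$. Thus only outstanding cells receive positive credit.

Step 2 of Search therefore returns at most $B^3$ cells. Step 3 selects only outstanding children, so it returns at most $\Gamma^3B^3$ cells. □

*Proof of Theorem 4:* Assume that the samples satisfy Lemma 6, and consider the idealized algorithm. A *task* is either a call of Value together with its recursive calls on smaller windows, or a call of Search together with all its calls of Collect. At any time, a Value task has at most $\Lambda$ active calls on long windows, and a Search task has at most $\Lambda$ such calls of Collect per child.

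Apart from the tasks that it starts, a task uses $\mathrm{polylog}\,T$ space and time per round. An open estimate needs one running sum for each window length, and so does the score of a plan.

We bound the number of tasks active in a fixed round $t$. Give each call as many monitor slots as Table 1 allows, and attach the monitors' coins to the slots. Count a child task whenever the coin for its slot and for a window containing $t$ comes up, even if the slot is unused. Count also the searches scheduled on windows containing $t$. This defines a random tree that contains all active descendants of a given task, and in which different tasks choose their children independently.

By Table 1, every task has $\tilde O(1/\Gamma)$ Value children in expectation. A Value task has at most $\Lambda$ Search children. The Search children of a Search task of height $H$ have height $H-1$, and their expected number is at most
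$$B\left(\frac1B+\frac{\Lambda}{\Gamma B}\right)=1+\frac\Lambda\Gamma.$$
Give a Search task weight $2H+2$ and a Value task weight $3\Lambda^2$. The expected total weight of a task's children is then at most its own weight minus 1.

Explore the tree one task at a time. At each step, the total weight of the discovered but unexplored tasks falls by at least 1 in expectation, and changes by at most $B^6$. By Azuma's inequality, the tree has more than $B^{13}$ tasks with probability $e^{-\Omega(B)}\le T^{-10}$.

At most $2\Lambda+2$ calls of Play are nested in any round, and each runs one Value task with fresh randomness. So with probability at least $1-T^{-8}$, there are never more than $(2\Lambda+2)B^{13}$ active tasks.

The real algorithm enforces this limit and the limits in Table 1. If a limit would be exceeded, it chooses the right endpoint of $v$ from then on. Its space and time are thus polylogarithmic in the worst case.

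Run the real and idealized algorithms with the same random choices. They agree until a limit is exceeded or an estimate needs replacing. Before that, at most $T\,\mathrm{polylog}\,T$ estimates are begun. Each depends on fresh coins, so Lemma 1 applies to it given the past. The two algorithms therefore differ with probability at most $T^{-2}$, and their expected gains differ by at most 1.

By Lemma 4(a), the idealized algorithm gains at least $A_v(\{1,\dots,T\})$ in expectation. By (4) and Lemma 3(c), this is at least $\sum_i\big(G_{b_i}(I_i)-\Gamma^{21}\sigma_v(I_i)\big)$. At level 1, $\Gamma^{21}\sigma_v(I)=\sqrt{|I|}/\Gamma$. □

## 5 Getting Algorithms $L$ and $L'$ from Algorithm Core

It suffices to treat a known, large power of two $T$. For the general case, restart on epochs of lengths $1,2,4,\dots$, and choose $0$ in the constantly many epochs that are too small. An incomplete epoch is analyzed by padding it with zero gains or zero use times. The regret bounds sum geometrically.

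We use two standard rules for choosing between two experts with losses $\ell_{t,i}$ and totals $L_i$.

- For losses in $[0,1]$ and $\eta\le1/2$, multiplicative weights has expected loss at most $(1+\eta)L_i+1/\eta$ for each $i$ [AHK].
- For nonnegative losses and $\eta>0$, Hedge has expected loss at most $L_i+1/\eta+\eta\sum_t\max_j\ell_{t,j}^2$ for each $i$ [Haz].

### 5.1 One-Sided Lipschitz Gains

*Proof of Theorem 3:* Run Core on all $B$ nodes of level 1, and make them the leaves of a complete binary tree. A vertex of this tree covers an interval of width $w$, with right endpoint $q$. It chooses between the points proposed by its two children by multiplicative weights, with $\eta=1/\sqrt{wT}$ and losses
$$\ell_t(b)=\tfrac12\big(g_t(q)+w-g_t(b)\big)\in[0,1].$$

We may assume that the comparison point $b$ gains at least as much as each of the $B$ right endpoints. Its total loss at a vertex covering it is then at most $wT/2$. If the child covering $b$ has regret at most $R\ge0$, the vertex has regret at most $(1+\eta)R+3\sqrt{wT}$.

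By Theorem 4, the leaf has regret at most $\sqrt T+1$. Along the path to the root, $\sum\eta=O(\sqrt{B/T})=O(1)$ and $\sum\sqrt{wT}=O(\sqrt T)$. The regret at the root is therefore $O(\sqrt T)$.

For changing comparison points, run Core on $[0,1/B]$ with the gains $g_t(\min\{Bb,1\})/B$, which satisfy (1). Cut the $k$ stretches into at most $2\Lambda k$ windows. Theorem 4 and the Cauchy–Schwarz inequality bound the regret, in the original units, by $B(\sqrt{2\Lambda kT}+1)$. □

### 5.2 Algorithm $L$

*Proof of Theorem 1:* An optimal cutoff $b^*$ exists among $0,x_1,\dots,x_T$. Let $N_j$ count the use times that exceed $2jc$. If $2(j+1)c\le b^*$, comparing $b^*$ with the cutoff $2jc$ gives $2cN_{j+1}\le cN_j$. Hence

$$N_j\le T2^{-j}\qquad\text{whenever }2jc\le b^*.\tag{11}$$

If $b^*\ge2(\Lambda+1)c$, then no use time exceeds $2(\Lambda+1)c$. So we may assume that $b^*$ lies in the *stage* $[2jc,2(j+1)c]$ for some $j=j^*\le\Lambda$.

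For each $j\le\Lambda$, let $E_j$ choose cutoffs in stage $j$ by the first algorithm of Theorem 3, with the gains
$$g_t(y)=1-\frac{\mathrm{cost}_c(x_t,2(j+y)c)-\min\{x_t,2jc\}}{3c}.$$
These lie in $[0,1]$ and satisfy (1). Thus $E_{j^*}$ has regret $O(c\sqrt T)$.

Call stage $j$ *open* if $j\le\Lambda$ and at most $T2^{-j}$ earlier use times exceed $2jc$. Define algorithms $M_{\Lambda+1},\dots,M_0$ as follows. If stage $j$ is not open, $M_j$ outputs $2jc$. Otherwise it chooses between $E_j$ and $M_{j+1}$ by Hedge, with $\eta=1/(c\sqrt{T2^{-j}})$ and with loss equal to the cost minus $\min\{x_t,2jc\}$. Algorithm $L$ is $M_0$.

Fix $j\le j^*$. By (11), stage $j$ is always open. Let $n_t$ count the consecutive stages $l=j,j+1,\dots$ that are open in round $t$ and satisfy $x_t>2lc$. Both losses at $M_j$ lie in $[0,3cn_t]$. By the definition of an open stage, $n_t\ge n\ge1$ holds in at most $4T2^{-j-n}$ rounds. So $\sum_tn_t^2=O(T2^{-j})$, and $M_j$ adds regret $O(c\sqrt{T2^{-j}})$. Summing over $j\le j^*$ gives $O(c\sqrt T)$. □

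### 5.3 Algorithm $L'$

*Proof of Theorem 2:* By the argument for (11), each stretch has an optimal cutoff that is at most $M=2(\Lambda+1)c$. Apply the second algorithm of Theorem 3 to $g_t(y)=1-\mathrm{cost}_c(x_t,My)/(M+c)$. □

## 6 Applications to Disk Spindown and Pricing

In the model of [KLV], use times are the idle periods of a disk, and $c$ combines the energy of a spindown with the cost of the resulting delay. Theorem 1 applies to every trace whose idle periods do not depend on the policy.

**Independent use times.** In each epoch, retain one uniformly random cutoff produced by $L$, and use it throughout the next epoch. If the use times are independent and identically distributed, the expected cost in round $t$ is within $O(c/\sqrt t)$ of optimal. This recovers the per-round form of the convergence guarantee in [KLV].

**Hidden Markov sources.** Suppose that the use times come from a hidden Markov model whose state changes $K$ times in expectation during $T$ rounds. A policy that sees the hidden state and uses the best cutoff for that state changes its cutoff only when the state changes. By Theorem 2 and Jensen's inequality, $L'$ is within $c\sqrt{(K+1)T}\,\mathrm{polylog}\,T$ of this policy, whatever the number of states. The bound is useful when the state changes slowly.

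**Pricing.** A seller who posts the price $1-b$ to a buyer with value $y_t\in[0,1]$ earns $(1-b)\mathbf 1[y_t\ge1-b]$, which satisfies (1). If the values are fixed in advance and revealed after each round, Theorem 3 gives regret $O(\sqrt T)$ in polylogarithmic space.

## 7 Conclusions

Sequential rent-to-buy can be learned with optimal regret in polylogarithmic space and time, on every sequence of use times fixed in advance. Neither independence nor a table of $\sqrt T$ candidate cutoffs is needed.

We have made no attempt to reduce the exponent of the logarithm, and the least possible exponent is open. Our guarantees hold in expectation, and do not cover use times that react to earlier cutoffs. For rapidly changing hidden Markov sources, they do not give convergence to the optimal policy that uses the history.
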